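# The Exact Minimax Misclassification Rate for Multiclass Classification in the Gaussian Bi-Level Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Sahai (2023) determined when minimum-norm interpolation generalizes in the Gaussian bi-level model with a growing number of classes, and asked for the information-theoretic barrier. We answer this question by computing the limiting error of the best possible learner. Suppose there are $k$ classes, $s$ favored features of relative variance $\lambda$, and $D$ unfavored features, all in an unknown basis. The minimax error passes from $1$ to $0$ at sample sizes of order $ks+D\log k/\lambda^2$. Throughout this window it converges to an explicit function of the solution of one scalar equation, which involves the entropy of the winner in a noisy Poisson process. Polynomial-time learners approach this limit, so there is no statistical-computational gap, even in the constant.

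In the exponents of the bi-level ensemble, the barrier is $t<1-r$ together with $2(q+r)<p+1$. It lies strictly beyond the thresholds of both interpolation and class averaging. We also obtain the Bayes-optimal learning curve of the multiclass teacher-student perceptron with up to $s^{1-\epsilon}$ classes in dimension $s$. The rigorous formula previously available treats a fixed number of classes.

## 1 Introduction

This paper takes up a question from the line of work of Subramanian et al. (2022) and Wu and Sahai (2023). They study classification when the numbers of samples, features and classes grow together. A small subspace of the features has high variance, and the label is the largest of $k$ coordinates in that subspace. The learner does not know the subspace.

Wu and Sahai found the exact region in which minimum-norm interpolation (MNI) generalizes. They also observed that averaging the examples of each class can work in a larger region, so the threshold of MNI does not measure the difficulty of the problem itself. Their paper closes by asking where the information-theoretic barrier lies, with a view to statistical-computational gaps.

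### Our contributions

We compute the limit of the minimax misclassification rate over all learners, including inside the critical window (Theorem 3.2). The barrier follows, with a strong converse (Corollary 3.3). Principal component analysis (PCA) followed by log-concave sampling approaches the optimal error in polynomial time. A linear classifier, PCA followed by averaging, already reaches the barrier (Proposition 3.4).

The main obstacle is that the usual exact theory of Bayes-optimal learning has a $k\times k$ order parameter and needs $k$ fixed. We show that when $k$ grows, this matrix concentrates entrywise around a multiple of the identity. We then identify the multiple by an integration by parts. A separate argument shows that not knowing the covariance is asymptotically equivalent to adding independent Gaussian noise to the class scores.

### 1.1 Brief treatment of related work

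The bi-level model was introduced for binary classification by Muthukumar et al. (2021). Subramanian et al. (2022) let the number of classes grow and conjectured the MNI threshold, which Wu and Sahai (2023) proved. These works concern particular learners and locate transitions at the level of exponents.

Exact Bayes-optimal learning curves go back to Opper and Haussler (1991) for two classes, and were proved by Barbier et al. (2019). The closest result to ours is that of Cornacchia et al. (2023), whose rigorous part rests on Aubin et al. (2018). It treats argmax labels with isotropic features and fixed $k$, through matrix fixed-point equations. Taking $k$ large afterwards does not address $k$ polynomial in the dimension. Distribution-free theory gives the scale $ks$ up to logarithms when the subspace is known (Daniely and Shalev-Shwartz, 2014). For regression, prediction after PCA is analyzed by Bing et al. (2021) and Green and Romanov (2024).

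Several of our ingredients have precedents.

- Log-concavity is used to concentrate overlaps by Shcherbina and Tirozzi (2003) and Barbier, Panchenko and Sáenz (2022).
- Comparing Gaussian vectors through a softmax follows Chernozhukov et al. (2015).
- Our uses of the chain rule for information are in the spirit of Haussler et al. (1994) and Yang and Barron (1999).
- The function $1-\mathsf{Err}$ below is the concurrence probability of the Hüsler–Reiss distribution (Dombry et al., 2018).

## 2 Problem setup

Let $k\le s\le d$ and $D=d-s$. A labeled point is
$$x=\mathsf O\begin{pmatrix}\sqrt\lambda\, z\\ \nu\end{pmatrix},\qquad y=\arg\max_{a\le k}z[a],$$
where $z\sim N(0,I_s)$ and $\nu\sim N(0,I_D)$ are independent and $\mathsf O$ is an unknown orthogonal matrix. This is the model of Wu and Sahai. They may take $\mathsf O=I$ because MNI is rotation equivariant. For a lower bound, the unknown basis must be explicit.

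A learner sees $n$ independent labeled points and a test point. It may be randomized and may know $k,s,d,\lambda$. The minimax misclassification rate is
$$\mathsf R_n=\inf_{\hat y}\sup_{\mathsf O}\Pr[\hat y\ne y_{\mathsf{test}}].$$

**Assumption 1.** We have $k\to\infty$, $s\ge k^{1+\epsilon_0}$ for a fixed $\epsilon_0>0$, and $\lambda^2/\log k\to\infty$.

If $D=0$, then $\lambda$ is only a scale and the last condition is immaterial.

**Definition 1 (Bi-level ensemble).** Fix $p>1$, $0<t<r<1$ and $0<q<p-r$. Take $d=\lfloor n^p\rfloor$, $s=\lfloor n^r\rfloor$, $k\asymp n^t$ and $\lambda\sim n^{p-q-r}$.

Here $\lambda$ is the ratio $\lambda_F/\lambda_U$ of Wu and Sahai. Every such ensemble satisfies Assumption 1.

## 3 Main results

Let $x_1>x_2>\cdots$ be a Poisson process on $\mathbb R$ with intensity $e^{-x}dx$, and let $\xi,\xi_1,\xi_2,\dots$ be independent standard Gaussians. For $v>0$ define
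$$Y_v=\arg\max_j\,(x_j+\sqrt v\,\xi_j),\qquad \mathsf{Err}(v)=\Pr[Y_v\ne1].$$
Let $H(v)$ be the conditional entropy, in nats, of $Y_v$ given the process.

**Proposition 3.1 (The limiting functions).** With $\Phi$ the standard normal distribution function,
$$\mathsf{Err}(v)=1-\mathbb E\left[\frac1{\Phi(\xi)+e^{v/2-\sqrt v\xi}\,\Phi(\sqrt v-\xi)}\right].$$
This function increases continuously and strictly from $0$ to $1$. The function $H$ is continuously differentiable. If $J=2H'$, then $J\ge1$, and $vJ(v)$ increases strictly from $0$ to $\infty$.

It follows that for $0<\alpha<\infty$ and $0\le\beta<\infty$ the equation
$$\boxed{\;v=\beta+\frac1{\alpha J(v)}\;}\tag{1}$$
has a unique solution $v_*(\alpha,\beta)$. The solution is continuous in $(\alpha,\beta)$ and lies in $(\beta,\beta+1/\alpha]$. Set $v_*(\infty,\beta)=\beta$, and set $v_*=\infty$ if $\alpha=0$ or $\beta=\infty$.

**Theorem 3.2 (Exact minimax rate).** Under Assumption 1, suppose that
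$$\frac n{ks}\to\alpha\in[0,\infty],\qquad \frac{2D\log k}{n\lambda^2}\to\beta\in[0,\infty].$$
Then
$$\mathsf R_n\to\mathsf{Err}(v_*(\alpha,\beta)).$$
For every $\delta>0$, a learner running in time polynomial in $n$ and $d$ has worst-case error at most $\mathsf{Err}(v_*)+\delta+o(1)$.

In particular, put $n_*=ks+2D\log k/\lambda^2$. Then $\mathsf R_n\to0$ if and only if $n/n_*\to\infty$, and $\mathsf R_n\to1$ if and only if $n/n_*\to0$. Substituting Definition 1 gives the barrier.

**Corollary 3.3 (Information-theoretic barrier).** In the bi-level ensemble,
$$\mathsf R_n\to\begin{cases}0&\text{if } t<1-r\ \text{ and }\ 2(q+r)<p+1,\\ 1&\text{if } t>1-r\ \text{ or }\ 2(q+r)\ge p+1.\end{cases}$$
In the remaining case, $t=1-r$ and $2(q+r)<p+1$, if $k\sim c_kn^t$ then $\mathsf R_n\to\mathsf{Err}(v_*(1/c_k,0))$.

**Proposition 3.4 (A linear classifier suffices).** Throughout the first region of Corollary 3.3, PCA on half of the data followed by normalized class averaging on the other half has error tending to $0$.

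The table compares this with what was known. Each learner needs $t<1-r$ and one further condition.

| Learner | Further condition |
|---|---|
| MNI (Wu and Sahai, Theorem 3.2) | $t<p+1-2\max\{1,q+r\}$ |
| Averaging (calculated in their appendix) | $t<p+1-2(q+r)$ |
| Optimal (Corollary 3.3) | $0<p+1-2(q+r)$ |

For the first two learners, the sample cost of the unfavored features is multiplied by the number of classes. An optimal learner pays it once, because all classes share one subspace. For example, at $(p,q,r)=(1.2,0.55,0.5)$, MNI and averaging stop at $t=0.1$, while every $t<0.5$ is learnable.

**Corollary 3.5 (The many-class perceptron).** Let $W\in\mathbb R^{k\times s}$ have i.i.d. centered Gaussian entries, and label $z\sim N(0,I_s)$ by $\arg\max_a(Wz)_a$. If $k\to\infty$, $s\ge k^{1+\epsilon_0}$ and $n/(ks)\to\alpha\in(0,\infty)$, then the Bayes error tends to $\mathsf{Err}(v_*(\alpha,0))$.

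## 4 Technical overview

Put $L=2\log k$. The largest of $k$ Gaussian scores are about $L^{-1/2}$ apart, and at that scale they form the Poisson process above. A learner whose uncertainty about each score has variance $v/L$ therefore errs with probability about $\mathsf{Err}(v)$. Equation (1) splits this variance into two parts.

### 4.1 The cost of the unknown class directions

We first solve a surrogate model. It has known isotropic features, Gaussian class directions, score noise of variance about $\beta/L$, and a slightly softened argmax. Its posterior is strongly log-concave.

One sample changes each inner product between posterior means by about $1/s$. Since there are order $ks$ samples, these inner products fluctuate by about $\sqrt{k/s}$, which is polynomially small. A fresh score vector then behaves like its posterior mean plus isotropic noise of some variance $V$. Gaussian integration by parts gives
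$$ks\approx n\cdot LV\cdot J(LV+\beta),$$
which is (1) with $v=LV+\beta$.

### 4.2 The cost of the unknown subspace

PCA recovers the favored coordinates, up to rotation, with mean squared error $\tau\approx D/(n\lambda^2)$ per entry. A matching bound on mutual information shows that, given all the features, the residual has nearly the largest entropy possible at that variance. Talagrand's transportation inequality then couples the residual to independent Gaussian noise.

### 4.3 Completing the proof sketch

Under this coupling, the true and surrogate labels agree on all but $o(n)$ points. Naming the correct label at each disagreement could cost $\log k$ nats. We show that the total cost is nevertheless $o(n)$, because the data already narrow each label to a short list. Side information of entropy $o(n)$ cannot change a continuous learning curve, so the two models have the same limiting Bayes error.

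## 5 Discussion

Theorem 3.2 gives a benchmark for any learner in this model. The labels determine the class directions within the favored subspace, at a cost of $ks$ samples. The unlabeled features determine the subspace, at a cost of $2D\log k/\lambda^2$ samples.

Several questions remain. Our concentration argument needs $s\ge k^{1+\epsilon_0}$, and we do not know whether Corollary 3.5 extends to more classes than dimensions. The learner that attains the exact constant includes the test point in its PCA step and is not linear. Proposition 3.4 gives a linear classifier only for the threshold. Finally, we use Gaussianity and the two-level spectrum throughout.

## A Preliminaries and notation

Throughout, $L=2\log k$ and $k$ is sufficiently large. Positive constants $c,C$ may change between occurrences and may depend on fixed parameters. The letters $p,q,r,t$ are no longer reserved for exponents.

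We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information, and $h_2$ for binary entropy. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_1$ is the sum of absolute entries of a tensor, and $A\bullet B=\operatorname{tr}(A^\top B)$. The largest coordinate of a vector has rank $1$.

**Reduction to the Gram matrix.** Give $\mathsf O$ the Haar prior. Conditionally on the unrotated points, the law of the observed points depends only on their Gram matrix. The Bayes rule therefore uses only the Gram matrix and the training labels. Its error does not depend on $\mathsf O$, so that error equals $\mathsf R_n$.

**The $N$-point experiment.** Let $Z_0\in\mathbb R^{N\times s}$ and $E\in\mathbb R^{N\times D}$ be independent standard Gaussian matrices, and put
$$G=\lambda Z_0Z_0^\top+EE^\top,\qquad \tau=\frac D{N\lambda^2}.$$
The labels $y_i$ come from the first $k$ columns of $Z_0$. We always assume
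$$N\ge cks,\qquad L\tau\to\beta<\infty.$$

Let $\hat Q$ be a uniformly random orthonormal basis of the top $s$-dimensional eigenspace of $G$. Set $\hat Z=\hat QS^{1/2}$, where $S$ is an independent $s\times s$ standard Wishart matrix with $N$ degrees of freedom. The eigenspace is uniformly distributed, so $\hat Z$ is a standard Gaussian matrix.

Put $\mathcal X=(G,\hat Z)$. For $m<N$, let $\mathsf e(m)$ be the Bayes error for predicting a label $y_i$, $i>m$, from $(\mathcal X,y_{\le m})$. By exchangeability it does not depend on $i$ and is nonincreasing in $m$.

**Proposition A.1 (Bayes error).** If $m<N$ and $m/(ks)\to\alpha\in(0,\infty)$, then $\limsup\mathsf e(m)\le\mathsf{Err}(v_*(\alpha,\beta))$. If also $\limsup m/N<1$, then $\mathsf e(m)$ converges to this value.

**Proposition A.2 (Efficient prediction).** Let $m\le N$ with $m\asymp ks$, and fix $\epsilon,\delta\in(0,1)$. A polynomial-time rule predicts $y_N$ from $(\mathcal X,y_{<m})$ with error at most $\mathsf e(\lceil(1-\epsilon)m\rceil)+\delta+o(1)$.

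**Proposition A.3 (Noise floor).** If $\beta>0$, then $\liminf\mathsf e(N-1)\ge\mathsf{Err}(\beta)$.

These are proved in Appendices G, H and F, respectively.

### A.1 Proof of Theorem 3.2

Suppose $0<\alpha<\infty$ and $\beta<\infty$. With $N=n+1$ we have $\mathsf R_n=\mathsf e(n)$, and Proposition A.1 gives the upper bound. Proposition A.2 with $m=N$ and small $\epsilon$ gives the efficient learner. For the lower bound take $N=\lceil(1+\epsilon)n\rceil$. Extra unlabeled points can only help, so
$$\liminf\mathsf R_n\ge\mathsf{Err}\big(v_*(\alpha,\beta/(1+\epsilon))\big).$$
Let $\epsilon\to0$.

Suppose $\alpha=\infty$ and $\beta<\infty$. Take $N=n+1$ and use $m=Aks$ labels, with $A$ a large fixed integer. Since $v_*(A,\beta)\to\beta$ as $A\to\infty$, Propositions A.1 and A.2 give both upper bounds. Proposition A.3 gives the lower bound.

Finally, suppose $\alpha=0$ or $\beta=\infty$. Then $n=o(n_*)$, so eventually $\mathsf R_n\ge\mathsf R_{\lceil\epsilon n_*\rceil}$. Pass to a subsequence on which $ks/n_*\to\theta\in[0,1]$. The cases already proved apply to the larger sample size, with parameters $(\epsilon/\theta,(1-\theta)/\epsilon)$. The corresponding $v_*$ tends to infinity as $\epsilon\to0$. Hence $\mathsf R_n\to1$. ∎

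## B Main tools

### B.1 Near ties among Gaussian scores

**Lemma B.1.** Let $f\sim N(0,I_k)$, $\star=\arg\max f$ and $t_a=\sqrt L(f_\star-f_a)$. Let the pair of random vectors $(\eta,\eta')$ be independent of $f$.

(a) If $\eta$ is exchangeable and $F=f+\eta/\sqrt L$, then for $t\ge0$,
$$\mathbb E\,\#\{a:F_a\ge\max F-t/\sqrt L\}\le e^{2t}.$$
So the top two coordinates of $F$ are within $t/\sqrt L$ with probability at most $e^{2t}-1$.

(b) For $b>2$,
$$\mathbb E\sum_{a\ne\star}e^{b(\eta_a-\eta_\star-t_a)}\le\frac2{b-2}\max_{a\ne a'}\mathbb E e^{b(\eta_a-\eta_{a'})}.$$

(c) Suppose $\mathbb Ee^{15|\eta_a|}\le K$ and $\mathbb Ee^{15|\eta'_a|}\le K$ for all $a$. Let $y$ be any random index, let $\mathcal A=\{\eta_y-t_y\ge\eta_\star-1\}$, and let $\mathrm{rk}$ be the rank of $y$ in $f+\eta'/\sqrt L$. Then
$$\mathbb E\big[1_{\mathcal A}(\sqrt{\mathrm{rk}}+e^{3t_y})\big]\le CK.$$

*Proof.* (a) Coordinate $1$ maximizes $F$ with probability $1/k$. By the Neyman–Pearson lemma, after adding $h$ to $f_1$ this probability is at most $\Phi(\Phi^{-1}(1/k)+h)$. The function $\log\Phi$ is concave, and its slope at $\Phi^{-1}(1/k)$ is at most $\sqrt L+1\le2\sqrt L$. Take $h=t/\sqrt L$ and sum over coordinates.

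(b) Part (a) with zero noise gives
$$\mathbb E\sum_{a\ne\star}e^{-bt_a}\le\int_0^\infty be^{-bt}(e^{2t}-1)\,dt=\frac2{b-2}.$$
Now condition on $f$ and use independence.

(c) We have
$$\mathrm{rk}\le\Big(\sum_ae^{3\eta'_a-3t_a}\Big)\,e^{3t_y-3\eta'_y}.$$
Since $\mathbb E\sum_ae^{-3t_a}\le3$, the first factor has mean at most $3K$. On $\mathcal A$, the second is at most $\sum_a\exp(-3t_a-3\eta'_a+6(\eta_a-\eta_\star+1))$. By Hölder's inequality this has mean at most $3e^6K$. Cauchy–Schwarz bounds the rank term. Taking $\eta'=0$ bounds the other term. ∎

### B.2 The smoothed argmax

Let $\sigma^B_a(f)=e^{Bf_a}/\sum_be^{Bf_b}$. This is the law of $\arg\max(f+\Gamma/B)$, where $\Gamma$ has independent standard Gumbel entries. Define
$$p^u_a(f)=\mathbb E\,\sigma^L_a(f+\sqrt u\,\zeta),\qquad\zeta\sim N(0,I_k).$$
Each $p^u_a$ is log-concave by Prékopa's theorem. From $x\cdot\nabla\sigma^L_a=L\sigma^L_a(x_a-\sigma^L\cdot x)$ we obtain, uniformly in $u$ and for $j\ge1$,
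$$\|\nabla^jp^u_a\|_1\le C_jL^jp^u_a,\qquad\|\nabla^j\log p^u_a\|_1\le C_jL^j.\tag{2}$$
The same formula and Cauchy–Schwarz in $\zeta$ give
$$\sum_a\frac{(x\cdot\nabla p^u_a)^2}{p^u_a}\le L^2\sum_ap^u_ax_a^2.\tag{3}$$

### B.3 Standard inequalities

**Gaussian matrices** (Vershynin, 2018). For $N\ge s$, the singular values of a standard $N\times s$ Gaussian matrix lie in $\sqrt N\pm C\sqrt s$ with probability at least $1-2e^{-s}$. Also $\|EE^\top-DI\|\le C(\sqrt{ND}+N)$ with probability at least $1-2e^{-N}$.

**Strong log-concavity** (Bakry et al., 2014). Let $W$ have smooth density $e^{-\mathcal V}$ with $\nabla^2\mathcal V\succeq sI$. Then $A\bullet(W-\mathbb EW)$ is subgaussian with variance proxy $\|A\|_F^2/s$. There is also a vector field $\mathsf T_A$ such that, for smooth Lipschitz $\psi$,
$$\operatorname{Cov}(A\bullet W,\psi(W))=\mathbb E[\mathsf T_A(W)\bullet\nabla\psi(W)],\qquad\|\mathsf T_A(W)\|_F\le\|A\|_F/s.\tag{4}$$
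Indeed, take $\mathsf T_A=\int_0^\infty\nabla P_t(A\bullet W)\,dt$, where the Langevin semigroup $P_t$ contracts Lipschitz constants by $e^{-st}$. When $s=1$, each one-dimensional marginal is a nondecreasing $1$-Lipschitz image of $N(0,1)$, by the theorems of Prékopa and Caffarelli.

**Poincaré and transportation** (Pisier, 1986; Talagrand, 1996). If $W\sim N(0,I/s)$, then $\|\psi(W)-\mathbb E\psi\|_{L^j}\le C_js^{-1/2}\|\nabla\psi\|_{L^j}$. Any law $\mu$ can be coupled to $N(0,\tau I)$ with mean squared distance at most $2\tau\,\mathrm{KL}(\mu\|N(0,\tau I))$.

**Gaussian interpolation.** Let $X_t\sim N(0,(1-t)\Sigma_0+t\Sigma_1)$. Integration by parts gives
$$|\mathbb E\Psi(X_1)-\mathbb E\Psi(X_0)|\le\tfrac12\max_{a,b}|(\Sigma_1-\Sigma_0)_{ab}|\,\sup_{0\le t\le1}\mathbb E\|\nabla^2\Psi(X_t)\|_1.\tag{5}$$

## C Utility bounds

From now on $W\in\mathbb R^{k\times s}$ has independent $N(0,1/s)$ entries. The matrix $U=(WW^\top)^{-1/2}W$ has uniformly distributed orthonormal rows. We have $\mathbb E\|W-U\|^2\le Ck/s$, and the event $\mathcal G=\{\|W-U\|\le C\sqrt{k/s}\}$ has probability at least $1-2e^{-k}$. Hence, for a standard Gaussian $z$ independent of $W$,
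$$\Pr\big[\|(W-U)z\|_\infty>k^{-c}\big]\le k^{-c}.\tag{6}$$
For a unit vector $w$ and a random variable $0\le\chi\le1$, truncation at $2\sqrt L$ gives
$$\mathbb E[\chi\,|w\cdot z|^j]\le C(L^{j/2}\,\mathbb E\chi+k^{-3}),\qquad j=1,2.\tag{7}$$

**Lemma C.1 (Classes are balanced).** Let $\pi(W)=\max_a\mathbb E_zp^\tau_a(Wz)$. Uniformly on $\mathcal G$, we have $\pi(W)\le k^{-1+o(1)}$.

*Proof.* Given $W$, the covariance of $f=Wz+\sqrt\tau\zeta$ is within $\theta=o(1)$ of $I$ in spectral norm. Write $f=\sqrt{1-\theta}f'+f''$, with $f'$ standard Gaussian and $f''$ Gaussian of covariance at most $2\theta I$. For fixed small $\epsilon>0$,
$$\Pr[\max f<(1-\epsilon)\sqrt L]\le\Pr[\max f'<(1-\tfrac\epsilon2)\sqrt L]+\Pr[\|f''\|_\infty>\tfrac\epsilon4\sqrt L]\le\frac1k.$$
Also $\Pr[f_a>(1-2\epsilon)\sqrt L]\le k^{-(1-2\epsilon)^2+o(1)}$. Outside these two events, $\sigma^L_a(f)\le e^{-\epsilon L^{3/2}}\le1/k$. Let $\epsilon\to0$. ∎

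**Lemma C.2 (Class averages).** Let the $z_i$ be independent standard Gaussians, and let $y_i=\arg\max(Uz_i+\eta_i/\sqrt L)$. Suppose the $\eta_i/\sqrt L$ are either all zero or independent copies of $\sqrt\tau\zeta+\Gamma/L$. There is a number $\mu\sim\sqrt L$ such that the matrix $T$ with rows
$$T_a=\frac k{\mu m}\sum_{i\le m}z_i1\{y_i=a\}$$
satisfies
$$\mathbb E\big[\|T-U\|_F^2\mid U\big]\le1+\frac{k^2s}{\mu^2m}.\tag{8}$$
If $m\asymp ks$, then $\mathbb E\|T-W\|_F^2\le Ck/L$. This last bound also holds when the labels are drawn from $p^\tau(Wz_i)$.

*Proof.* Put $\mu=\frac k{k-1}\mathbb E(Uz)_y$. Lemma B.1(c) shows that $\mu\sim\sqrt L$. The label is independent of $\sum_a(Uz)_a$, so symmetry gives
$$\mathbb E[z1\{y=a\}\mid U]=\frac\mu k(u_a-\bar u),$$
where $\bar u$ is the average row of $U$. The total squared bias is $k\|\bar u\|^2=1$, and the total variance is at most $k^2s/(\mu^2m)$. This proves (8). The next claim follows from $\mathbb E\|W-U\|_F^2\le Ck^2/s$.

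Now replace $U$ by $W$ in the labels, keeping the same noise. The variance bound is unchanged. Let $\epsilon_a$ be the probability, given $W$, that $1\{y=a\}$ changes. By (6) and Lemma B.1(a), $\mathbb E\sum_a\epsilon_a\le k^{-c}$. By Lemma C.1, $\max_a\epsilon_a\le k^{-1+o(1)}$ on $\mathcal G$. By (7), the expected squared change in $\mathbb E[T\mid W]$ is at most
$$Ck^2\,\mathbb E\sum_a\epsilon_a^2+o(1)\le k^{1-c+o(1)}+o(1)=o(k/L).\qquad∎$$

## D The scalar channel

Fix a sequence $\rho_k\to1$. For $v>0$ put $u=v/L$, draw $\omega\sim N(0,(\rho_k-u)I_k)$, and draw $y$ from $p^u(\omega)$. Define
$$H_k(v)=\mathsf H(y\mid\omega),\qquad J_k(v)=L^{-1}\,\mathbb E\|\nabla\log p^u_y(\omega)\|^2.$$
By Lemma B.1(c), the rank of $y$ in $\omega$ satisfies
$$\mathbb E\sqrt{\mathrm{rk}}\le C\quad\text{uniformly for bounded }v.\tag{9}$$

**Lemma D.1.** The function $vJ_k(v)$ is nondecreasing. If $v_k\to v>0$, then $J_k(v_k)\to J(v)$ and $\mathbb E\max_ap_a^{v_k/L}(\omega)\to1-\mathsf{Err}(v)$. The last limit also holds for the channel $y=\arg\max(\omega+\sqrt u\zeta)$.

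*Proof of Lemma D.1 and Proposition 3.1.*

**The formula for $\mathsf{Err}$.** Consider a Poisson point at $x$ with mark $\xi$. The points that beat it either before or after noise is added have total intensity $e^{-x}\Lambda(\xi)$, where
$$\Lambda(\xi)=\mathbb E_{\xi'}e^{\sqrt v(\xi'-\xi)_+}=\Phi(\xi)+e^{v/2-\sqrt v\xi}\Phi(\sqrt v-\xi).$$
The Mecke formula gives $\Pr[Y_v=1]=\mathbb E\int e^{-x}e^{-e^{-x}\Lambda(\xi)}dx=\mathbb E[1/\Lambda(\xi)]$. As a function of $v$, $\Lambda$ increases continuously and strictly from $1$ to $\infty$.

**The Poisson limit.** For fixed $R$, the top $R$ coordinates of $\sqrt L\omega$, suitably centered, converge in law to $(x_1,\dots,x_R)$. On this scale the noise converges to $\sqrt v\xi_j$, since $\Gamma/\sqrt L\to0$ coordinatewise. So the conditional law of the winner among the top $R$ converges.

By (9), this winner is $y$ except with probability $C/\sqrt R$. Thus the conditional law of $\mathrm{rk}$, as a random element of $\ell_1$, converges in distribution to that of $Y_v$, jointly with the top gap. The largest conditional probability belongs to rank $1$. This proves the limit for $\mathbb E\max_ap_a$, with or without Gumbel noise.

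Coding the integer $j$ with weight $1/(2j^2)$ gives
$$\mathsf H(\mathrm{rk}\mid\min(\mathrm{rk},R))\le\mathbb E[1\{\mathrm{rk}\ge R\}\log(2\,\mathrm{rk}^2)].$$
By (9), this tends to zero as $R\to\infty$, uniformly in $k$. The same holds for $Y_v$, which inherits (9). Hence $H_k(v)\to H(v)$. The same code gives $H(v)\le h_2(\mathsf{Err}(v))+C\sqrt{\mathsf{Err}(v)}$ for $v\le1$, so $H(0+)=0$.

**Derivatives.** For a positive solution of $\partial_up=\frac12\Delta p$,
$$(\partial_u-\tfrac12\Delta)(-p\log p)=\frac{\|\nabla p\|^2}{2p},\qquad(\partial_u-\tfrac12\Delta)\frac{\|\nabla p\|^2}p=-p\,\|\nabla^2\log p\|_F^2.$$
In our channel $\frac d{du}\mathbb EF(u,\omega)=\mathbb E(\partial_u-\frac12\Delta)F$. Define
$$M=-u\nabla^2\log p^u_y(\omega)=I-\operatorname{Cov}(\zeta\mid\omega,y).$$
Log-concavity gives $0\preceq M\preceq I$. Summing the identities over classes, and using $\sum_a\Delta p^u_a=0$, we get
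$$H_k'=\tfrac12J_k,\qquad vJ_k=\mathbb E\operatorname{tr}M,\qquad v^2J_k'=-\mathbb E\operatorname{tr}M^2.$$
Consequently
$$v\,(vJ_k)'=\mathbb E\operatorname{tr}(M-M^2)\ge0.\tag{10}$$

So $J_k$ is nonincreasing, $vJ_k$ is nondecreasing, and $vJ_k\le2H_k$. The $J_k$ are therefore locally bounded and equicontinuous. Since $H_k\to H$, it follows that $H$ is $C^1$ and that $J_k\to J=2H'$ locally uniformly. Also $vJ(v)\le2H(v)\to0$ as $v\to0$.

Integration by parts and Lemma B.1(c) give
$$\mathbb E\,\partial_y\log p_y^u(\omega)=\mathbb E\sum_a\partial_ap_a^u(\omega)=\frac{\mathbb E\,\omega_y}{\rho_k-u}\sim\sqrt L.$$
Hence $J\ge1$.

**Strict monotonicity.** By (10) and Fatou's lemma, it suffices to show $\liminf_k\mathbb E\operatorname{tr}(M-M^2)>0$ for each $v$. Choose $\epsilon>0$ so small that every density on $\mathbb R$ bounded by $1+\epsilon$ times the standard Gaussian density has variance at least $1/2$.

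Consider the event that $y$ has rank $1$, that $p^u_y(\omega)>1/(1+\epsilon)$, and that the top gap of $\omega$ is less than $t\sqrt u$. For a large fixed $t$, its probability is bounded away from zero. This follows from the Poisson limit: the gap $x_1-x_2$ is exponential and independent of $(x_j)_{j\ge2}$, and the first point wins with probability tending to one as the gap grows.

On this event, the conditional density of $\zeta$ is at most $1+\epsilon$ times the standard Gaussian density. Hence $M\preceq I/2$. Let $b$ be the runner-up in $\omega$ and $X=(\zeta_b-\zeta_y)/\sqrt2$. Working conditionally on $(\omega,y)$,
$$\operatorname{tr}(M-M^2)\ge\tfrac12\operatorname{tr}M\ge\tfrac12(1-\operatorname{Var}X).$$
If $X>t$, the softmax weight of $y$ is at most $\exp(-(\sqrt2-1)tL\sqrt u)=o(1)$. So $\Pr[X>t]=o(1)$ uniformly, while $|\mathbb EX|\le1+\epsilon$.

Write $X=\varphi(\xi)$ with $\varphi$ nondecreasing and $1$-Lipschitz. The functions $\varphi(\xi)$ and $\xi-\varphi(\xi)$ are both nondecreasing, so they have nonnegative covariance. Hence $\operatorname{Var}(\xi-X)\le1-\operatorname{Var}X$. If $\operatorname{Var}X\to1$ along a sequence, then $X-\mathbb EX$ would converge to $N(0,1)$, contradicting $\Pr[X>t]\to0$. Thus $1-\operatorname{Var}X\ge c$ on the event. ∎

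## E Solving the surrogate model

In this section the $z_i\sim N(0,I_s)$ are observed, and $y_i$ is drawn from $p(Wz_i)$ with $p=p^\tau$.

**Proposition E.1.** If $m/(ks)\to\alpha\in(0,\infty)$ and $L\tau\to\beta<\infty$, the Bayes error with $m$ samples tends to $\mathsf{Err}(v_*(\alpha,\beta))$.

Let $\mathcal D$ denote the data and $\langle\cdot\rangle$ the posterior average. The negative log-density of the posterior has Hessian at least $sI$. Put $\hat W=\langle W\rangle$ and $V=\mathbb E\|W-\hat W\|_F^2/k$. Lemma C.2 gives $V\le C/L$. Let $W^1,W^2$ be independent posterior samples, and put $\Delta^j=W^j-\hat W$.

### E.1 Concentration of overlaps

**Lemma E.2.** Consider the Gram matrix of the $3k$ rows of $\hat W,\Delta^1,\Delta^2$. Its largest entrywise deviation from $\operatorname{diag}((1-V)I,VI,VI)$ has $L^2$ norm at most $k^{-c}$.

*Proof.* **The effect of one sample.** Add a sample $(z,y)$, and mark the updated objects by $+$. Put $g=\nabla\log p_y(Wz)$, so that $\|g\|\le CL$. For any $\mathcal D$-measurable $A$, Bayes' rule and (4) give
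$$A\bullet(\hat W_+-\hat W)=\frac{\operatorname{Cov}_{\langle\cdot\rangle}(A\bullet W,p_y(Wz))}{\langle p_y(Wz)\rangle}=\mathbb E[g^\top\mathsf T_A(W)z\mid\mathcal D_+].$$
Since $z$ is independent of $(W,\mathcal D)$, for each fixed $j\ge2$ we get
$$\|A\bullet(\hat W_+-\hat W)\|_{L^j}\le\frac{C_jL}s\,\big\|\,\|A\|_F\big\|_{L^j}.$$
Taking the supremum over deterministic $A$ in the identity also gives
$$\|\hat W_+-\hat W\|_F\le CL\|z\|/s.\tag{11}$$
Fix $a,b$, possibly equal, and let $F=\hat w_a\cdot\hat w_b$. The row norms of $\hat W$ have bounded moments, by Jensen's inequality. The two bounds hold at every sample size, so deleting any one sample changes $F$ by at most $C_jL^2/s$ in $L^j$.

**Fluctuations given $W$.** Given $W$, the samples are independent. The $i$th Doob martingale difference of $F$ is unchanged if we subtract the value of $F$ computed without sample $i$. With $\psi(W)=\mathbb E[F\mid W]$, Burkholder's inequality gives
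$$\|F-\psi(W)\|_{L^j}\le C_j\sqrt m\,L^2/s\le k^{o(1)}\sqrt{k/s}.\tag{12}$$

**Fluctuations due to $W$.** Differentiating the likelihood gives
$$\nabla\psi=\mathbb E\Big[(F-\psi)\sum_ig_iz_i^\top\;\Big|\;W\Big].$$
The matrices $g_iz_i^\top$ are conditionally independent and centered. By (3) and (7), $\mathbb E[(g^\top Az)^2\mid W]\le CL^3\pi(W)\|A\|_F^2$ for each fixed $A$. Cauchy–Schwarz therefore yields
$$\|\nabla\psi\|_F^2\le CmL^3\,\pi(W)\operatorname{Var}(F\mid W).$$
Apply the Gaussian Poincaré inequality, then Hölder's inequality, Lemma C.1 and (12). Since $m/s\asymp k$, this gives $\|\psi-\mathbb E\psi\|_{L^j}\le k^{o(1)}\sqrt{k/s}$.

**Means and the other blocks.** By symmetry, $\mathbb E\|\hat w_a\|^2=1-V$. The data are independent of $\sum_aw_a$, so $\sum_a\hat w_a=0$. Hence $\mathbb E\,\hat w_a\cdot\hat w_b=-(1-V)/(k-1)$ for $a\ne b$.

Posterior subgaussianity bounds the $L^j$ norms of $\Delta^1_a\cdot\hat w_b$ and $\Delta^1_a\cdot\Delta^2_b$ by $C_j/\sqrt s$. The matrix $W^1$ has the prior law, so each entry of $W^1W^{1\top}-I$ obeys the same bound. Expanding $W^1=\hat W+\Delta^1$ then controls $\Delta^1\Delta^{1\top}-VI$.

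Every entry thus deviates by at most $k^{o(1)}\sqrt{k/s}+C/k$ in $L^j$. Taking the maximum over entries costs a factor $(9k^2)^{1/j}$. Choose $j$ large and use $s\ge k^{1+\epsilon_0}$. ∎

### E.2 Proof of Proposition E.1

For a fresh sample $(z,y)$ put $\omega=\hat Wz$ and $\delta^j=\Delta^jz$. Let $\mathbb E_0$ denote expectation when $\omega,\delta^1,\delta^2$ are instead independent isotropic Gaussians with variances $1-V,V,V$. By (5) and Lemma E.2, there is a fixed $c_1>0$ such that
$$|\mathbb E\Psi-\mathbb E_0\Psi|\le k^{-c_1}\quad\text{whenever}\quad\|\nabla^2\Psi(x)\|_1\le L^C(1+\|x\|_\infty).\tag{13}$$
Every test function below satisfies this condition, by (2).

Put $\bar p=p^{V+\tau}$, $\gamma_a=\nabla\log\bar p_a(\omega)$ and $v_k=L(V+\tau)=O(1)$. Under $\mathbb E_0$, drawing $y$ from $p(\omega+\delta^1)$ gives the channel of Appendix D with $\rho_k=1+\tau$ and $v=v_k$.

**The Bayes error in terms of $V$.** Apply (13) to
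$$\sum_a\big(p_a(\omega+\delta^1)-\bar p_a(\omega)\big)\big(p_a(\omega+\delta^2)-\bar p_a(\omega)\big).$$
Its $\mathbb E_0$-mean is zero, so $\mathbb E\sum_a(\langle p_a(Wz)\rangle-\bar p_a(\omega))^2\le k^{-c_1}$. The Bayes accuracy is therefore $\mathbb E\max_a\bar p_a(\omega)+o(1)$. The maximum is within $1/L$ of $L^{-2}\log\sum_ae^{L^2\bar p_a(\omega)}$, to which (13) also applies. Hence
$$\text{Bayes accuracy}=\mathbb E_0\max_a\bar p_a(\omega)+o(1).\tag{14}$$

**A short list of labels.** Put $\theta=k^{-c_1/2}$ and $\mathcal S=\{a:\bar p_a(\omega)\ge\theta\}$, so that $|\mathcal S|\le1/\theta$. Apply (13) to $\sum_ap_a(\omega+\delta^1)\,\theta/(\theta+\bar p_a(\omega))$. By (9), its $\mathbb E_0$-mean is at most $R\theta+C/\sqrt R$ for every $R$. Taking $R\asymp\theta^{-2/3}$ gives $\Pr[y\notin\mathcal S]\le k^{-c}$.

**The posterior score.** Define $r_a(\delta)=\nabla p_a(\omega+\delta)-\gamma_a\,p_a(\omega+\delta)$. Its average over $\delta\sim N(0,VI)$ is zero. Applying (13) to $\sum_ar_a(\delta^1)\cdot r_a(\delta^2)$ gives $\mathbb E\sum_a\|\langle r_a\rangle\|^2\le k^{-c_1}$.

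By Bayes' rule, $\mathbb E[g\mid\mathcal D_+]-\gamma_y=\langle r_y\rangle/\langle p_y(Wz)\rangle$. This vector has norm at most $CL$, and its expected norm is at most
$$\mathbb E\sum_{a\in\mathcal S}\|\langle r_a\rangle\|+CL\Pr[y\notin\mathcal S]\le k^{-c_1/4}+CLk^{-c}.$$
Therefore
$$\mathbb E\big\|\mathbb E[g\mid\mathcal D_+]-\gamma_y\big\|^2\le k^{-c}.\tag{15}$$

**The fixed point.** Integrate by parts in the Gaussian prior, and use exchangeability of the $m+1$ samples:
$$ks(1-V_+)=s\,\mathbb E[W\bullet\hat W_+]=\mathbb E\operatorname{div}_W\mathbb E[\hat W_+\mid W]=(m+1)\,\mathbb E[g^\top\hat W_+z].$$
Since $\mathbb E[g\mid W,\mathcal D,z]=0$, we may replace $\hat W_+z$ by
$$h=(\hat W_+-\hat W)z=\mathbb E[(W-\hat W)z\mid\mathcal D_+].$$
By (11), $\mathbb E\|h\|^2\le CL^2$. Apply (15), then (13), and then integrate by parts in $\delta^1$:
$$\begin{aligned}\mathbb E[g\cdot h]&=\mathbb E[\gamma_y\cdot h]+o(1)=\mathbb E\sum_ap_a(\omega+\delta^1)\,\gamma_a\cdot\delta^1+o(1)\\&=V\,\mathbb E_0\sum_a\bar p_a(\omega)\|\gamma_a\|^2+o(1)=LV\,J_k(v_k)+o(1).\end{aligned}$$
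As $V_+\le V\to0$, we conclude that
$$(v_k-L\tau)\,J_k(v_k)\to1/\alpha.$$

No subsequence of $v_k$ tends to zero, because $vJ_k(v)$ is nondecreasing and its limit $vJ(v)$ vanishes at $0+$. By Lemma D.1, every subsequential limit solves (1). Hence $v_k\to v_*$. Equation (14) and Lemma D.1 finish the proof. ∎

## F Unknown covariance as Gaussian noise

We return to the $N$-point experiment.

### F.1 The information in the Gram matrix

**Lemma F.1.** If $\beta>0$, then $\mathsf I(Z_0;G)\le\frac{Ns}2\log(1/\tau)+o(Ns)$.

*Proof.* Here $D/N=\tau\lambda^2\to\infty$ and $\lambda^2s/D=s/(N\tau)\to0$. Write $z_i,\nu_i$ for the rows of $Z_0,E$, and let $\mathcal F_i=(Z_{-i},E_{-i})$ consist of all other rows. By independence of the rows,
$$\mathsf I(Z_0;G)\le\sum_i\mathsf I(z_i;G\mid\mathcal F_i).$$
Given $\mathcal F_i$, the unknown entries of $G$ are $G_{ii}$ and $\mathsf b=\lambda Z_{-i}z_i+E_{-i}\nu_i$. Given $(\mathcal F_i,\mathsf b)$, the vector $z_i$ is Gaussian with inverse covariance
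$$\Omega=I+\lambda^2Z_{-i}^\top(E_{-i}E_{-i}^\top)^{-1}Z_{-i}.$$
Jensen's inequality and the mean of an inverse Wishart matrix give
$$\mathsf I(z_i;\mathsf b\mid\mathcal F_i)=\tfrac12\mathbb E\log\det\Omega\le\frac s2\log\Big(1+\frac{\lambda^2(N-1)}{D-N}\Big)=\frac s2\big(\log(1/\tau)+o(1)\big).$$

The triple $(z_i,\mathsf b,\mathcal F_i)$ determines the projection of $\nu_i$ on the row space of $E_{-i}$. Given this triple, $G_{ii}$ is a constant plus a $\chi^2_{D-N+1}$ variable, whose differential entropy is $\frac12\log(4\pi eD)+o(1)$. Also $\operatorname{Var}G_{ii}=2D+2\lambda^2s\sim2D$. The Gaussian maximum-entropy bound gives
$$\mathsf I(z_i;G_{ii}\mid\mathsf b,\mathcal F_i)=o(1).\tag{16}$$
Summing over $i$ proves the lemma. ∎

*Proof of Proposition A.3.* Reveal $\mathcal F_N$, which determines all training labels. By (16) and Pinsker's inequality, discarding $G_{NN}$ changes the Bayes error by $o(1)$.

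Fix $\epsilon>0$ and put $u=(1-\epsilon)\tau$. The singular value bounds give $\Omega^{-1}\succeq uI$ with probability tending to one. Condition on such an $\mathcal F_N$. We can write $z_N=\omega+\sqrt u\zeta$, where $\omega\sim N(0,(1-u)I)$ and $\zeta$ is standard Gaussian and independent of $(\omega,\mathsf b)$. Reveal $\omega$ as well. By Lemma D.1, the remaining Bayes error tends to $\mathsf{Err}((1-\epsilon)\beta)$. Let $\epsilon\to0$. ∎

### F.2 The coupling

Put $A=\hat Q^\top Z_0$. Choose an orthogonal $O$ such that $AO$ is positive semidefinite, uniformly at random if it is not unique. Set $Z=Z_0O$.

Since $\hat Q$ is a uniformly random basis, $O$ is Haar distributed and independent of $(Z_0,E)$. So $Z$ is standard Gaussian. The law of $(Z,\hat Z)$ is invariant under left multiplication by any orthogonal matrix. From now on $z_i$ denotes a row of $Z$.

**Lemma F.2.** With probability at least $1-Ce^{-cs}$, we have $\|Z-\hat Z\|^2\le CN/L$. For each $i$, the bound $\|z_i-\hat z_i\|^2\le Cs/L$ holds with the same probability. On an extension of the probability space there is a standard Gaussian matrix $\Xi$, independent of $\mathcal X$, whose rows satisfy
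$$\max_i\mathbb E\|z_i-\hat z_i-\sqrt\tau\,\xi_i\|^2=o(s/L).\tag{17}$$

*Proof.* **Perturbation bounds.** Let $P$ and $\hat P$ project onto the column spaces of $Z$ and $\hat Z$. Put $\mathsf N=EE^\top-DI$ and $\vartheta=\sqrt\tau+1/\lambda=O(L^{-1/2})$. Work on the event that the Gaussian matrix bounds of B.3 hold for $Z,\hat Z,E$. Its complement contributes $O(Nse^{-cs})$ to the mean squared errors below, which is negligible.

On this event $\|\mathsf N\|\le C\lambda N\vartheta$. Let $\mathsf E$ hold the top $s$ eigenvectors of $G-DI$, and let $\Lambda$ hold their eigenvalues. By Weyl's inequality, $\Lambda=(1+o(1))\lambda NI$. The identity
$$P^\perp\mathsf E\Lambda=P^\perp\mathsf NP\mathsf E+P^\perp\mathsf NP^\perp\mathsf E$$
gives
$$\|P^\perp\hat P\|\le(1+o(1))\frac{\|P^\perp\mathsf NP\|}{\lambda N}$$
in both spectral and Frobenius norm. The matrices $P^\perp\hat P$ and $\hat P^\perp P$ have the same singular values, and $\mathbb E\|P^\perp\mathsf NP\|_F^2=(N-s)sD$. Hence
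$$\|\hat P^\perp Z\|\le C\sqrt N\vartheta,\qquad\text{and if }\beta>0,\quad\mathbb E\|\hat P^\perp Z\|_F^2\le(1+o(1))Ns\tau.\tag{18}$$

Since $A^\top A=Z_0^\top Z_0-Z_0^\top\hat P^\perp Z_0$, we also have
$$\|AO/\sqrt N-I\|\le C(\sqrt{s/N}+\vartheta^2).\tag{19}$$
Now $\hat PZ=\hat QAO$ and $\|\hat Z-\sqrt N\hat Q\|\le C\sqrt s$. Since $s/N\le C/k$, it follows that
$$\|\hat PZ-\hat Z\|\le C\sqrt N/L.\tag{20}$$
Equations (18) and (20) prove the spectral norm bound.

By rotation invariance, $z_i-\hat z_i$ has the law of $(Z-\hat Z)^\top w$ for an independent uniform unit vector $w$. The projection of $w$ on a fixed $s$-dimensional subspace has squared norm at most $2s/N$, except with probability $Ce^{-cs}$. This proves the row bound.

If $\beta=0$, then $\vartheta^2=o(1/L)$, and any independent $\Xi$ satisfies (17). Assume from now on that $\beta>0$.

**Transportation.** Let $Q$ be a $G$-measurable orthonormal basis for the range of $\hat P^\perp$, and put $Y=Q^\top Z_0$. Given $\mathcal X$, the pair $(A,Y)$ is a rotation of $Z_0$. Lemma F.1 and the bound $\mathbb E\|A\|_F^2\le Ns$ give
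$$\mathsf h(Y\mid A,\mathcal X)=\mathsf h(Z_0\mid G)-\mathsf h(A\mid\mathcal X)\ge\frac{Ns}2\log(2\pi e\tau)-\frac{s^2}2\log\frac{2\pi eN}s-o(Ns).$$
Together with (18), this yields
$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid A,\mathcal X)\,\|\,N(0,\tau I)\big)&=-\mathsf h(Y\mid A,\mathcal X)+\frac{(N-s)s}2\log(2\pi\tau)+\frac{\mathbb E\|Y\|_F^2}{2\tau}\\&\le\frac{s^2}2\log\frac{eN}{s\tau}+o(Ns)=o(Ns).\end{aligned}$$

Apply Talagrand's inequality conditionally. It provides a standard Gaussian matrix $Y'$, independent of $(A,O,\mathcal X)$, with $\mathbb E\|Y-\sqrt\tau Y'\|_F^2=o(Ns\tau)$. Let $Y''$ be an independent standard $s\times s$ Gaussian matrix, and put $\Xi=QY'O+\hat QY''$. Then $\Xi$ is standard Gaussian and independent of $\mathcal X$. Moreover,
$$Z-\hat Z-\sqrt\tau\,\Xi=(\hat PZ-\hat Z)+Q(Y-\sqrt\tau Y')O-\sqrt\tau\,\hat QY''.$$
The three terms have mean squared Frobenius norms $O(Ns/L^2)$, $o(Ns/L)$ and $\tau s^2$.

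Finally, relabel the $N$ points by a uniformly random permutation. This preserves the laws of $(Z,\mathcal X)$ and $(\Xi,\mathcal X)$, and it makes the expected error equal in all rows. This gives (17). ∎

## G Transferring the Bayes error

Take $W$ and Gumbel vectors $\Gamma_i$ independent of everything in Lemma F.2, and define
$$y_i=\arg\max Uz_i,\qquad\tilde y_i=\arg\max\big(W\hat z_i+\sqrt\tau\,U\xi_i+\Gamma_i/L\big).$$
Since $U$ is uniformly distributed, $(\mathcal X,y)$ has the law of the $N$-point experiment.

The vectors $U\xi_i$ are independent standard Gaussians, independent of $(\mathcal X,W)$. So $(\hat z_i,\tilde y_i)$ follows the surrogate model, and the rest of $\mathcal X$ carries no information about its weights or noise. Its Bayes error $\tilde{\mathsf e}(m)$ is therefore given by Proposition E.1.

### G.1 The labels nearly agree

Put $\tilde z_i=\hat z_i+\sqrt\tau\xi_i$. Let $\mathcal G_i$ be the event that $|\|z_i\|^2/s-1|\le1/L$ and that $z_i,\hat z_i,\tilde z_i$ have pairwise squared distances at most $Cs/L$. By Lemma F.2, $\Pr[\mathcal G_i]\ge1-k^{-c}$.

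Condition on these three vectors, on $\mathcal G_i$. For any two of them, $x$ and $x'$, decomposing $x'$ along $x$ gives
$$Wx'=\kappa\,(f+\eta/\sqrt L),\qquad f=\sqrt s\,Wx/\|x\|\sim N(0,I_k).\tag{21}$$
Here $\kappa=1+o(1)$, and $\eta$ is independent of $f$, with i.i.d. centered Gaussian entries of variance at most $2L\|x-x'\|^2/s\le C$.

By (6), outside an event of probability $k^{-c}$, the label $y_i$ maximizes $Wz_i$ to within $k^{-c}$, and $\tilde y_i$ maximizes $W\tilde z_i+\Gamma_i/L$ to within $k^{-c}$.

**Lemma G.1.** Let $y_i'=\arg\max Wz_i$. Then $\Pr[y_i\ne y_i']\le k^{-c}$ and $\Pr[y_i\ne\tilde y_i]\to0$, uniformly in $i$.

*Proof.* The first bound follows from (6) and Lemma B.1(a). For the second, use (21) with $x=z_i$ and $x'=\tilde z_i$, so that $\star=y_i'$. By (17), the variance of the entries of $\eta$ tends to zero in probability. Add $\Gamma_i/(\kappa\sqrt L)$ to $\eta$. Outside the exceptional events, $\tilde y_i\ne\star$ forces the sum in Lemma B.1(b) to be at least $1-o(1)$. Thus $\Pr[\tilde y_i\ne y'_i]\le2/(b-2)+o(1)$ for every fixed $b>2$. ∎

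### G.2 The disagreements have little entropy

**Lemma G.2.** If $m\le N$ and $m\asymp ks$, then both $\mathsf H(\tilde y_{\le m}\mid\mathcal X,y_{\le m})$ and $\mathsf H(y_{\le m}\mid\mathcal X,\tilde y_{\le m})$ are $o(m)$.

*Proof.* **Either label sequence locates $W$.** We claim that $W$ can be estimated from $\mathcal X$ and either sequence with mean squared Frobenius error at most $Ck/L$. For $\tilde y$ this is Lemma C.2.

For $y$, let $\mathsf Y\in\mathbb R^{N\times k}$ hold the first $m$ one-hot labels, with its other rows zero. Write $\hat Z=Z(I+K)+R$, where $R=P^\perp\hat Z$. Then
$$\hat T:=\frac k{\mu m}\mathsf Y^\top\hat Z=T+TK+\frac k{\mu m}\mathsf Y^\top R,$$
with $T$ as in Lemma C.2.

By Lemma F.2, $\|K\|^2\le C/L$ except with probability $Ce^{-cs}$. On that event $TK$ contributes $O(k/L)$ to the mean squared error. Given $(Z,W)$, the law of $R$ is invariant under rotations of the range of $P^\perp$. Hence
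$$\mathbb E\|\mathsf Y^\top R\|_F^2\le\frac{m\,\mathbb E\|\hat Z\|_F^2}{N-s}\le2ms,$$
so the last term also contributes $O(k/L)$. Projecting $\hat T$ onto the Frobenius ball of radius $\sqrt k$, which contains $U$, handles the exceptional event. This proves the claim.

**A noisy copy of $W$ carries little new information.** Fix a large constant $A_0$. Put $W'=W+\sqrt{A_0/L}\,W''$, where $W''$ is an independent copy of $W$. The claim and the Gaussian channel bound give
$$\mathsf I(W';W\mid\mathcal X,y_{\le m})\le\frac{Ck/L}{2A_0/(Ls)}\le\frac{Cm}{A_0},$$
with $C$ independent of $A_0$. Since $W'$ depends on the other variables only through $W$,
$$\mathsf H(\tilde y_{\le m}\mid\mathcal X,y_{\le m})\le\frac{Cm}{A_0}+\sum_{i\le m}\mathsf H(\tilde y_i\mid y_i,\hat z_i,W').$$

**The noisy copy gives a short list.** Let $\mathrm{rk}$ be the rank of $\tilde y_i$ in $W'\hat z_i$. Use (21) with $x=\hat z_i$ and $x'=\tilde z_i$, again including the Gumbel term in $\eta$. The vector $W'\hat z_i$ is a positive multiple of $f+\eta'/\sqrt L$, with $\eta'\sim N(0,A_0I)$. Lemma B.1(c) gives $\mathbb E\log^2(2\,\mathrm{rk}^2)\le C_{A_0}$, since the exceptional events contribute only $O(L^2k^{-c})$.

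To describe $\tilde y_i$, say whether it equals $y_i$, and if not, give its rank. With $\epsilon_i=\Pr[y_i\ne\tilde y_i]$, Cauchy–Schwarz yields
$$\mathsf H(\tilde y_i\mid y_i,\hat z_i,W')\le h_2(\epsilon_i)+\sqrt{C_{A_0}\epsilon_i}=o(1).$$
Let $k\to\infty$ and then $A_0\to\infty$. The other entropy is bounded in the same way, with $x'=z_i$. ∎

### G.3 Proofs of Proposition A.1 and Corollary 3.5

Let $m_1<m_2\le N$, with $m_1$ and $m_2-m_1$ both of order $ks$. By the chain rule and Lemma G.2,
$$\sum_{i=m_1+1}^{m_2}\mathsf I(y_i;\tilde y_{\le m_1}\mid\mathcal X,y_{<i})\le\mathsf H(\tilde y_{\le m_1}\mid\mathcal X,y_{\le m_1})=o(ks).$$
Some summand is therefore $o(1)$. For that $i$, Pinsker's inequality shows that revealing $\tilde y_{\le m_1}$ reduces the Bayes error for $y_i$ by $o(1)$. Once it is revealed, we may use the surrogate Bayes prediction of $\tilde y_i$. By Lemma G.1 and monotonicity,
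$$\mathsf e(m_2-1)\le\tilde{\mathsf e}(m_1)+o(1),\qquad\text{and symmetrically}\qquad\tilde{\mathsf e}(m_2-1)\le\mathsf e(m_1)+o(1).\tag{22}$$

For the upper bound in Proposition A.1, use the first inequality with $(m_1,m_2)=(\lfloor(1-\epsilon)m\rfloor,m)$. For the lower bound, use the second with $(m_1,m_2)=(m,\lfloor(1+\epsilon)m\rfloor)$. Apply Proposition E.1 and let $\epsilon\to0$. ∎

For Corollary 3.5, take $D=0$, $N=2n$ and the labels $y'_i$. The Gram matrix is sufficient, by rotation invariance of $W$, and the extra unlabeled points carry no information. By Lemma G.1, the conditional entropies of $y_{\le m}$ and $y'_{\le m}$ given each other are at most $m(h_2(k^{-c})+k^{-c}\log k)=o(m)$. So (22) holds for the pair $(y,y')$, and Proposition A.1 gives the limit. ∎

## H Efficient learners

### H.1 Proof of Proposition A.2

Fix a large constant $b$ and put $B=b\sqrt L$. Let $\mathbb Q$ be the following model for the labels given $\mathcal X$. Draw $W$ from its Gaussian prior, draw independent $\zeta_i\sim N(0,I_k)$, and draw label $i$ from $\sigma^B(W\hat z_i+\sqrt\tau\zeta_i)$. The learner has three steps.

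1. Compute $\hat Z$ from the Gram matrix of all $N$ points.
2. Choose $j$ uniformly from $\{\lceil(1-\epsilon)m\rceil,\dots,m-1\}$.
3. Output the most probable value of $y_N$ under $\mathbb Q(\,\cdot\mid\mathcal X,y_{\le j})$.

**Accuracy.** Realize $\mathbb Q$ on the space of Appendix G by taking $\zeta_i=U\xi_i$. Given all the latent variables, the true labels are deterministic. Convexity of relative entropy therefore gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_{\le m}\mid\mathcal X)\,\|\,\mathbb Q(\cdot\mid\mathcal X)\big)\le\sum_{i\le m}\mathbb E\big[-\log\sigma^B_{y_i}(W\hat z_i+\sqrt\tau U\xi_i)\big].$$

The loss $-\log\sigma^B_a(f)$ is $2B$-Lipschitz in $\|f\|_\infty$ and is at most $\log k+2B\|f\|_\infty$. Each summand thus has $L^2$ norm $O(L)$, so events of probability $k^{-c}$ are negligible. By (6) and Lemma G.1, at a cost of $o(1)$ we may replace the summand by $-1_{\mathcal G_i}\log\sigma^B_{y_i'}(W\tilde z_i)$.

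Use (21) with $x=z_i$ and $x'=\tilde z_i$. Since $\log(1+x)\le x$, this loss is at most $\sum_{a\ne\star}e^{b\kappa(\eta_a-\eta_\star-t_a)}$. By Lemma B.1(b) and (17), its mean is at most $2/(b-2)+o(1)$.

By the chain rule and exchangeability, the expected relative entropy between the true predictive law and that of step 3 is at most $2/(\epsilon(b-2))+o(1)$. The excess error of a plug-in rule is at most the $\ell_1$ distance between the two laws. By Pinsker's inequality, the learner's error is at most
$$\mathsf e(\lceil(1-\epsilon)m\rceil)+\frac2{\sqrt{\epsilon(b-2)}}+o(1).$$
Choose $b$ so that the middle term is at most $\delta$.

**Running time.** Under $\mathbb Q$, the posterior density of $(W,\zeta_1,\dots,\zeta_j)$ is proportional to
$$\exp\Big(-\frac s2\|W\|_F^2-\frac12\sum_{i\le j}\|\zeta_i\|^2\Big)\prod_{i\le j}\sigma^B_{y_i}(W\hat z_i+\sqrt\tau\zeta_i).$$
With probability tending to one, $\|\hat Z\|\le2\sqrt N$; otherwise the learner outputs any label. On that event, the negative log-density has Hessian between $I$ and $\operatorname{poly}(N)I$. For such a density, the Langevin algorithm produces a sample within total variation $\varepsilon$ in time $\operatorname{poly}(N,1/\varepsilon)$ (Dalalyan, 2017). Taking $k^2$ independent samples with $\varepsilon=k^{-3}$, and drawing a test label from each, estimates the law in step 3 to within $o(1)$ in $\ell_1$. ∎

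### H.2 Proof of Proposition 3.4

Let $X$ hold the first $N=\lfloor n/2\rfloor$ points, and let $\hat Q$ be an orthonormal basis of the top $s$-dimensional eigenspace of $XX^\top$. Define the linear map
$$\phi(x)=\frac{\hat Q^\top Xx}{\lambda\sqrt N}.$$
For each class, sum $\phi(x_i)$ over its examples among the remaining $m=n-N$ points, and normalize the sum to unit length. Predict the class whose vector has the largest inner product with $\phi(x)$.

In the stated region, both $\vartheta$ and $ks/n$ are at most $k^{-c}$. For a new point,
$$\phi(x)=\frac{Az}{\sqrt N}+\frac{\hat Q^\top E\nu}{\lambda\sqrt N}.$$
Condition on the first half of the data, on the event where (19) and the bound on $E$ hold. After a fixed rotation, which does not affect the scores, $\phi(x)=(I+K)z+\nu'$. Here $\|K\|\le k^{-c}$, and $\nu'$ is an independent centered Gaussian vector with covariance at most $k^{-c}I$.

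Let $U$ consist of the first $k$ coordinate vectors. By (8), the rescaled class sums satisfy $\mathbb E\|\hat T-U\|_F^2\le k^{1-c}$. By Markov's inequality, there is $c'>0$ such that, with probability tending to one, all but $k^{1-c'}$ of the normalized class vectors lie within $k^{-c'}$ of the corresponding rows of $U$. Call these classes good.

With probability tending to one, all of the following hold for the test point.

- Its true class is good.
- Every good class $a$ has score within $k^{-c''}$ of $z[a]$, for some $c''>0$.
- The top two of $z[1],\dots,z[k]$ differ by more than $2k^{-c''}$, by Lemma B.1(a), and the largest is $(1+o(1))\sqrt L$.
- The other classes have scores at most $(\sqrt{1-c'}+o(1))\sqrt L$, since there are at most $k^{1-c'}$ of them and each score is centered Gaussian with variance at most $1+o(1)$.

On this event the prediction is correct. ∎
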